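\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\BIC}{\mathit{BIC}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE CONSISTENCY OF BIC FOR PENALIZED
LIKELIHOOD ESTIMATION OF AN INVERSE COVARIANCE MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:} The graph of a Gaussian graphical model can be read
from the zeros of its inverse covariance matrix. Gao, Pu, Wu and Xu (2009)
showed that, in fixed dimension, the SCAD and adaptive LASSO estimators
recover this graph with probability tending to one when they are tuned by the
Bayesian information criterion (BIC). In this article, we give a short,
self-contained proof for both penalties, consisting of a trace inequality and
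a count of edges. It quotes no oracle property, fits no submodels, and does
not separate under-fitted from over-fitted models. It applies to every choice
of local minimizers, and the search interval need not shrink.

\medskip
\noindent{\it Key words and phrases:} Adaptive LASSO; BIC; Consistency;
Gaussian graphical model; Penalized likelihood; SCAD
\end{quotation}

\section*{1. Introduction}

Let $X$ have the normal distribution $N_p(\mu,\Sigma)$, with $\Sigma$ positive
definite, and write $C_0=(c_{ij,0})=\Sigma^{-1}$. Coordinates $i$ and $j$ are
independent given the remaining ones exactly when $c_{ij,0}=0$ (Dempster,
1972). The true graph $G_T$ therefore has edge set
$E_T=\{(i,j):i<j,\ c_{ij,0}\neq0\}$. We consider the recovery of $G_T$ from
$n$ independent observations, with $p$ and $\Sigma$ fixed and $n\to\infty$.

Yuan and Lin (2007) obtained sparse estimates of $C_0$ by adding an $L_1$
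penalty to the negative loglikelihood. Fan, Feng and Wu (2009) replaced it by
the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) or
the adaptive LASSO penalty of Zou (2006), and proved oracle properties for
suitable sequences of tuning parameters. In regression, Wang, Li and Tsai
(2007) showed that BIC makes a consistent choice of the tuning parameter from
the data. Their method is to compare every candidate with one good reference
sequence.

Gao, Pu, Wu and Xu (2009) established the consistency of BIC for the Gaussian
graphical model with both penalties. They take the behaviour of the reference
estimator from Fan, Feng and Wu (2009). They then treat under-fitted graphs by
the theory of misspecified likelihood, and over-fitted graphs by the
chi-squared limit of the likelihood ratio. Lian (2009) gave another proof,
which allows the search interval $[0,\infty)$. It also starts from the oracle
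property and separates the two cases, handling under-fitting through
unpenalized submodel fits and a uniform law of large numbers. The journal
version of the first paper (Gao, Pu, Wu and Xu, 2012) adds a modified
criterion for growing $p$. Our subject is the two fixed-$p$ theorems of the
2009 version.

In this article, we derive both theorems from two elementary lemmas. The first
obtains the rate and the sparsity of the reference estimator directly from its
score equations. The second concerns any matrix whose BIC is no larger than
that of the reference estimator. A single inequality shows that such a matrix
has at most as many edges as $G_T$, and also that it is consistent and so
contains every edge of $G_T$. Its graph is therefore $G_T$.

Several ingredients come from earlier work. The reference sequence is the
device of Wang, Li and Tsai (2007), and Wang and Leng (2007) measured fit in
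their BIC by a distance from the unrestricted estimator. That consistency
rules out missing edges is a standard screening argument; see Lyu, Kolar and
Aragam (2026) for a recent screening result in graphical models. Loh and
Wainwright (2015, 2017) controlled all stationary points of nonconvex problems
by pairing the score equations with the estimation error, under restricted
strong convexity and a side constraint on the norm of the estimate. We use the
same pairing, but bound the norm by a trace relation familiar from the duality
theory of the $L_1$ problem (Banerjee, El Ghaoui and d'Aspremont, 2008). The
step from the rate to sparsity is that of Fan and Li (2001) and Zou (2006).
Our contribution is the short argument that combines them.

Section 2.1 introduces the estimators and proves the first lemma. Section 2.2
proves the second lemma and the theorem for SCAD. Section 2.3 treats the
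adaptive LASSO, and Section 3 concludes.

\section*{2.1. Penalized Likelihood Estimation and Its Score Equations}

Let $\bar A=n^{-1}\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)'$. We take $n>p$, so
that $\bar A$ is positive definite almost surely. The central limit theorem
gives
\begin{equation}\label{clt}
\bar A-\Sigma=O_p(n^{-1/2}),
\end{equation}
and we need nothing else about the distribution of $\bar A$. We write
$\langle M,N\rangle=\tr(M'N)$ and $\|M\|^2=\langle M,M\rangle$, and recall
that $\|MN\|\le\|M\|\,\|N\|$. Matrix inversion is smooth, so it preserves
convergence to a positive definite limit, together with the rate. The
abbreviation w.h.p.\ means ``with probability tending to one''.

For positive definite $C=(c_{ij})$ and $\lambda\ge0$, put
\[
L(C)=-\log\det C+\tr(C\bar A),\qquad
Q_\lambda(C)=L(C)+\sum_{i\ne j}p_{\lambda,ij}(|c_{ij}|).
\]
The SCAD penalty $p_{\lambda,ij}=p_\lambda$ has $p_\lambda(0)=0$ and, for a
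fixed $a>2$,
\begin{equation}\label{scad}
p'_\lambda(t)=\min\Bigl\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Bigr\},
\qquad t\ge0,
\end{equation}
where the derivative at $0$ is taken from the right. This slope lies in
$[0,\lambda]$, equals $\lambda$ for $t\le\lambda$, and vanishes for
$t\ge a\lambda$. The adaptive LASSO penalty is
$p_{\lambda,ij}(t)=\lambda|\tilde c_{ij}|^{-\gamma}t$, where $\gamma>0$ and
$\tilde C=(\tilde c_{ij})$ is a symmetric initial estimator. If
$\tilde c_{ij}=0$, the slope is taken to be infinite and $c_{ij}$ is held at
zero.

Let $\hat C_\lambda$ be any measurable choice of a local minimizer of
$Q_\lambda$, for instance a global minimizer. At $C=\hat C_\lambda$, set
\[
Z=(z_{ij})=C^{-1}-\bar A=-\nabla L(C),\qquad
v_{ij}=p'_{\lambda,ij}(|c_{ij}|)\ \ (i\neq j),\qquad v_{ii}=0.
\]
Varying the single coordinate $c_{ij}=c_{ji}$ in both directions gives the
score equations
\begin{equation}\label{score}
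|z_{ij}|\le v_{ij},\qquad\text{and}\qquad
z_{ij}=v_{ij}\sign(c_{ij})\ \text{ whenever }c_{ij}\ne0.
\end{equation}
Write $E(C)=\{(i,j):i<j,\ c_{ij}\ne0\}$. The following lemma takes the place
of the oracle property.

\begin{lem}\label{rate}
Let $C_n$ be random positive definite matrices satisfying \eqref{score} for
some random slopes $v_{ij}=v_{ji}\in[0,\infty]$ with $v_{ii}=0$.
\begin{itemize}
\item[(a)] If $v_{ij}=O_p(n^{-1/2})$ for every $(i,j)\in E_T$, then
$C_n-C_0=O_p(n^{-1/2})$.
\item[(b)] If in addition $\sqrt n\,v_{ij}\to\infty$ in probability for every
pair $i<j$ outside $E_T$, then $E(C_n)\subseteq E_T$ w.h.p.
\end{itemize}
\end{lem}

\begin{proof}
Write $C=C_n$ and $\Delta=C-C_0$. By \eqref{score}, $z_{ij}c_{ij}\ge0$ for all
$i,j$. Summing gives $p-\tr(C\bar A)=\langle Z,C\rangle\ge0$, and so
\begin{equation}\label{trace}
\tr C=\|C^{1/2}\bar A^{1/2}\bar A^{-1/2}\|^2
\le\tr(C\bar A)\tr(\bar A^{-1})\le p\tr(\bar A^{-1}).
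\end{equation}
Let $Z_T$ agree with $Z$ where $c_{ij,0}\neq0$ and vanish elsewhere. Where
$c_{ij,0}=0$ we have $\Delta_{ij}z_{ij}=c_{ij}z_{ij}\ge0$, so
$\langle\Delta,Z\rangle\ge\langle\Delta,Z_T\rangle$. Put
$B=C^{-1/2}\Delta C_0^{-1/2}$. Since
$C^{-1}\Delta\Sigma=\Sigma-C^{-1}=\Sigma-\bar A-Z$,
\[
\|B\|^2=\tr(\Delta C^{-1}\Delta\Sigma)
=\langle\Delta,\Sigma-\bar A-Z\rangle
\le\|\Delta\|\bigl(\|\bar A-\Sigma\|+\|Z_T\|\bigr).
\]
Also $\|\Delta\|^2=\|C^{1/2}BC_0^{1/2}\|^2\le\tr(C)\tr(C_0)\|B\|^2$. With
\eqref{trace}, these two inequalities give
\begin{equation}\label{bound}
\|C-C_0\|\le p\tr(\bar A^{-1})\tr(C_0)
\bigl(\|\bar A-\Sigma\|+\|Z_T\|\bigr).
\end{equation}
The right side is $O_p(n^{-1/2})$, by \eqref{clt} and $|z_{ij}|\le v_{ij}$.
This proves (a).

By (a), $Z=(C^{-1}-\Sigma)-(\bar A-\Sigma)=O_p(n^{-1/2})$. Under the
hypothesis of (b), every pair outside $E_T$ thus has $|z_{ij}|<v_{ij}$
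w.h.p., and \eqref{score} forces $c_{ij}=0$.
\end{proof}

\section*{2.2. Consistency of BIC under the SCAD Penalty}

Let $e(C)$ and $e_T$ be the numbers of edges in $E(C)$ and $E_T$, and define
\[
\BIC(C)=L(C)+\frac{\log n}{n}\,e(C).
\]
Let $G_\lambda$ be the graph with edge set $E(\hat C_\lambda)$. The selected
tuning parameter $\hat\lambda_{\BIC}$ is a minimizer of $\BIC(\hat C_\lambda)$
over $\Omega=[0,\lambda_{\max}]$, where $\lambda_{\max}$ may depend on $n$.
The next lemma shows that one good candidate is enough, whatever the other
candidates are.

\begin{lem}\label{count}
Let $C_n$ and $\hat C$ be random positive definite matrices, both depending on
$n$. Suppose that $C_n-C_0=O_p(n^{-1/2})$, and that $E(C_n)\subseteq E_T$ and
$\BIC(\hat C)\le\BIC(C_n)$ w.h.p. Then $E(\hat C)=E_T$ w.h.p.
\end{lem}

\begin{proof}
For positive definite $C$, let $x_1,\dots,x_p$ be the eigenvalues of
$\bar A^{1/2}C\bar A^{1/2}$. Then
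\[
D(C):=L(C)-L(\bar A^{-1})=\sum_{k=1}^p(x_k-1-\log x_k).
\]
The function $x-1-\log x$ is nonnegative, is $O((x-1)^2)$ near $1$, and is
bounded away from zero outside each neighbourhood of $1$. Since
$C_n-\bar A^{-1}=O_p(n^{-1/2})$, the eigenvalues for $C=C_n$ are
$1+O_p(n^{-1/2})$, and $D(C_n)=O_p(1/n)$. The hypotheses now give, w.h.p.,
\begin{equation}\label{key}
D(\hat C)+\frac{\log n}{n}\,e(\hat C)\le\frac{\log n}{n}\,e_T+O_p(1/n).
\end{equation}

Both terms on the left are nonnegative. Dropping the first gives
$e(\hat C)\le e_T+O_p(1/\log n)$. Edge counts are integers, so
$e(\hat C)\le e_T$ w.h.p. Dropping the second gives $D(\hat C)\to0$ in
probability. Hence $\bar A^{1/2}\hat C\bar A^{1/2}\to I$ and $\hat C\to C_0$
in probability, so $E(\hat C)\supseteq E_T$ w.h.p. A set that contains $E_T$
and has at most $e_T$ elements equals $E_T$.
\end{proof}

It remains to check the slopes of the penalty at one reference value of
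$\lambda$.

\begin{thm}\label{thmscad}
For the SCAD penalty, if $\lambda_{\max}\ge\log(n)/\sqrt n$ for all large $n$,
then $\Pr(G_{\hat\lambda_{\BIC}}=G_T)\to1$.
\end{thm}

\begin{proof}
Take $\lambda_n=\log(n)/\sqrt n$ and $C_n=\hat C_{\lambda_n}=(c_{ij})$. By
\eqref{scad} and \eqref{score}, $|z_{ij}|\le\lambda_n\to0$. Thus
$C_n^{-1}=\bar A+Z\to\Sigma$ and $C_n\to C_0$ in probability. On $E_T$ we
therefore have $|c_{ij}|\ge a\lambda_n$, and hence $v_{ij}=0$, w.h.p.
Lemma~\ref{rate}(a) gives $C_n-C_0=O_p(n^{-1/2})$.

For pairs outside $E_T$ it follows that $|c_{ij}|\le\lambda_n$, and hence
$\sqrt n\,v_{ij}=\log n$, w.h.p. Lemma~\ref{rate}(b) gives
$E(C_n)\subseteq E_T$ w.h.p. Since $\lambda_n\in\Omega$, Lemma~\ref{count}
applies to $\hat C=\hat C_{\hat\lambda_{\BIC}}$.
\end{proof}

\section*{2.3. Consistency of BIC under the Adaptive LASSO Penalty}

We make the same assumptions on the initial estimator and the reference
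sequence as Gao, Pu, Wu and Xu (2009). For some positive constants $a_n$,
\begin{equation}\label{ada}
a_n(\tilde C-C_0)=O_p(1),\qquad \sqrt n\,\lambda_n=O_p(1),\qquad
\sqrt n\,\lambda_na_n^\gamma\to\infty,
\end{equation}
where the last limit is in probability if $\lambda_n$ is random. The last two
conditions force $a_n\to\infty$, so $\tilde C$ is consistent. Conversely, when
$a_n\to\infty$ they hold for $\lambda_n=n^{-1/2}$.

\begin{thm}\label{thmada}
For the adaptive LASSO penalty, if \eqref{ada} holds and
$\lambda_{\max}\ge\lambda_n$ w.h.p., then
$\Pr(G_{\hat\lambda_{\BIC}}=G_T)\to1$.
\end{thm}

\begin{proof}
The slopes at $C_n=\hat C_{\lambda_n}$ are
$v_{ij}=\lambda_n|\tilde c_{ij}|^{-\gamma}$. On $E_T$ we have
$\tilde c_{ij}\to c_{ij,0}\ne0$ in probability, so $v_{ij}=O_p(n^{-1/2})$. For
pairs outside $E_T$ we have $a_n\tilde c_{ij}=O_p(1)$, so
\[
\sqrt n\,v_{ij}=\frac{\sqrt n\,\lambda_na_n^\gamma}{|a_n\tilde c_{ij}|^\gamma}
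\to\infty\quad\text{in probability}.
\]
Both parts of Lemma~\ref{rate} apply to $C_n$. Since $\lambda_n\in\Omega$
w.h.p., Lemma~\ref{count} applies to $\hat C=\hat C_{\hat\lambda_{\BIC}}$.
\end{proof}

Theorems~\ref{thmscad} and~\ref{thmada} contain the theorems of Sections 2.2
and 2.3 of Gao, Pu, Wu and Xu (2009), which assume in addition that
$\lambda_{\max}\to0$. The following remarks compare the arguments and are not
needed for the proofs.

\begin{rem}
For either penalty, $\sup_{\lambda\in\Omega}\|Z_T\|=O_p(\lambda_{\max})$. If
$\lambda_{\max}\to0$, the deterministic bound \eqref{bound} thus shows that
$\sup_{\lambda\in\Omega}\|\hat C_\lambda-C_0\|\to0$ in probability. Under the
original assumptions, then, w.h.p.\ no $\lambda\in\Omega$ gives an
under-fitted graph.
\end{rem}

\begin{rem}
The 2009 argument passes through the assertion that, w.h.p., the reference
estimator has exactly the same BIC as the maximum likelihood estimator under
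$G_T$. For the adaptive LASSO this fails when $E_T$ is nonempty. Indeed,
w.h.p.\ the reference estimator has graph $G_T$ and $|z_{ij}|=v_{ij}>0$ on
$E_T$, so it does not minimize $L$ under $G_T$. Lemma~\ref{count} requires no
such equality.
\end{rem}

\section*{3. Conclusion}

In fixed dimension, the consistency of BIC for the SCAD and adaptive LASSO
estimators follows from the inequalities \eqref{bound} and \eqref{key}. The
proofs use the selected estimator only through the relation
$\BIC(\hat C)\le\BIC(\hat C_{\lambda_n})$. The conclusions therefore also hold
for a search over any grid containing $\lambda_n$. If the infimum over
$\Omega$ is not attained, they hold for any selection that does at least as
well as $\lambda_n$. Finally, \eqref{clt} implies that $\bar A$ is positive
definite w.h.p. The same proofs thus recover the zero pattern of $\Sigma^{-1}$
from independent, identically distributed observations with finite fourth
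moments and nonsingular covariance matrix.

\section*{References}
\begin{description}
\item Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection
through sparse maximum likelihood estimation for multivariate Gaussian or
binary data. \emph{Journal of Machine Learning Research} \textbf{9}, 485--516.

\item Dempster, A. P. (1972). Covariance selection. \emph{Biometrics}
\textbf{28}, 157--175.

\item Fan, J., Feng, Y. and Wu, Y. (2009). Network exploration via the
adaptive LASSO and SCAD penalties. \emph{Annals of Applied Statistics}
\textbf{3}, 521--541.

\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{Journal of the American
Statistical Association} \textbf{96}, 1348--1360.

\item Gao, X., Pu, D. Q., Wu, Y. and Xu, H. (2009). Tuning parameter selection
for penalized likelihood estimation of inverse covariance matrix.
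arXiv:0909.0934.

\item Gao, X., Pu, D. Q., Wu, Y. and Xu, H. (2012). Tuning parameter selection
for penalized likelihood estimation of Gaussian graphical model.
\emph{Statistica Sinica} \textbf{22}, 1123--1146.

\item Lian, H. (2009). Shrinkage tuning parameter selection in precision
matrices estimation. arXiv:0909.1123.

\item Loh, P.-L. and Wainwright, M. J. (2015). Regularized $M$-estimators with
nonconvexity: statistical and algorithmic theory for local optima.
\emph{Journal of Machine Learning Research} \textbf{16}, 559--616.

\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without
incoherence: a case for nonconvex regularization. \emph{Annals of Statistics}
\textbf{45}, 2455--2482.

\item Lyu, Z., Kolar, M. and Aragam, B. (2026). Fast and consistent structure
learning in graphical models via approximate cross-validation.
arXiv:2611.30822.

\item Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares
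approximation. \emph{Journal of the American Statistical Association}
\textbf{102}, 1039--1048.

\item Wang, H., Li, R. and Tsai, C.-L. (2007). Tuning parameter selectors for
the smoothly clipped absolute deviation method. \emph{Biometrika} \textbf{94},
553--568.

\item Yuan, M. and Lin, Y. (2007). Model selection and estimation in the
Gaussian graphical model. \emph{Biometrika} \textbf{94}, 19--35.

\item Zou, H. (2006). The adaptive lasso and its oracle properties.
\emph{Journal of the American Statistical Association} \textbf{101},
1418--1429.
\end{description}

\end{document}
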